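# Selling Data Online at the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller produces data at linear cost and sells copies to buyers who arrive one at a time. A buyer of type $v$ values $x$ units at $vx^\alpha$. Li et al. (2026) showed that an online mechanism can earn a constant fraction of the optimal offline profit. We determine the best fraction for every $\alpha\in(0,1)$ and, more generally, for concave returns to data. For $\alpha=1/2$ it is exactly $1-1/e$, where the previous guarantee was $1/6$. It tends to $1$ as $\alpha\to0$, and it exceeds the previous guarantee by a factor superpolynomial in $1/(1-\alpha)$ as $\alpha\to1$. The optimal fraction is attained by menus that are fixed in advance and ignore the arrival order. The proof rests on a sharp maximal inequality for conditional expectations given independent variables. For bilateral data trading, we also show that the best guarantee relative to the first-best gain-from-trade is exactly $(1+\alpha)\alpha^{\alpha/(1-\alpha)}\ge 2/e$.

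## 1. Introduction

A dataset is paid for once and can then be sold many times. The right amount to produce therefore depends on total demand, which a seller who meets buyers sequentially learns too late. How much profit must this seller give up?

Li, Guan, Deng, Wang and Zhang (2026) studied this question for independent buyers with scaling-law valuations $vx^\alpha$. Write $p=1/(1-\alpha)$, and let ONL and OFFL be the optimal online and offline expected profits. Their Theorems 3.4 and 3.6 state that

$$
\frac1{(p+1)C_p}\ \le\ \inf_{\text{instances}}\frac{\mathrm{ONL}}{\mathrm{OFFL}}\ \le\ \frac{2^p}{C_p},
$$

where $C_p$ is the best constant in Rosenthal's inequality. The lower bound is below $1/4$ for every $\alpha$. The upper bound exceeds $1$ for $\alpha\le3/4$, and the two differ by a factor $(p+1)2^p$.

We first close this gap. Let $U_1>U_2>\cdots$ be the points of a Poisson process on $(0,1]$ with intensity $du/u$. We prove that

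$$
\inf_{\text{instances}}\frac{\mathrm{ONL}}{\mathrm{OFFL}}=\frac1{K_p},
\qquad
K_p=\sup_Q\frac{\mathbb E\big(\sum_kU_kQ(U_k)\big)^p}{\int_0^1Q(u)^p\,du},
$$

where $Q$ ranges over bounded, nonnegative, nondecreasing functions with $\int Q^p>0$. The optimal mechanism offers each buyer her interim menu from the offline optimum, scaled down by $K_p$.

We next evaluate $K_p$. We find it in closed form at $p=2$, give a geometrically convergent method to compute it for every $p$, and obtain an asymptotic equivalent as $p\to\infty$.

| $\alpha$ | Guarantee of Li et al. | Optimal ratio $1/K_p$ |
|---|---|---|
| $\to0$ | $\to1/4$ | $\to1$ |
| $1/3$ | $1/5$ | at least $0.795$ |
| $1/2$ | $1/6$ | $1-1/e\approx0.632$ |
| $2/3$ | $1/20$ | between $0.314$ and $0.327$ |
| $\to1$ | $1/((p+1)C_p)$ | $\exp\big((1+o(1))\frac{p\log\log p}{\log p}\big)/C_p$ |

Finally, we turn to the bilateral model of Li et al. Their Theorem 4.2 guarantees a fraction $\alpha^{\alpha/(1-\alpha)}\ge1/e$ of the first-best gain-from-trade. We improve it by the factor $1+\alpha$ and show that no further improvement is possible.

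### 1.1. Related Work

**Data markets.** The closest work is Li et al. (2026). Both models, the offline optimum and the bounds above are theirs. They list general valuation functions as an open direction. We know of no later improvement of their bounds.

**Online mechanisms.** Serving each buyer with a fixed fraction of an offline plan is an established idea, used by Alaei (2014) and in the online contention resolution schemes of Feldman et al. (2016). There the fraction is limited by a supply constraint. Here it is limited by the expected cost of the largest order. Our analysis also uses interim winning probabilities, as in Border (1991).

**Moment and maximal inequalities.** Comparison with Poisson sums is the usual route to sharp Rosenthal-type bounds (Ibragimov & Sharakhmetov, 2001; Pinelis, 2015). Our comparison uses the scale-invariant Poisson process, whose points sum to a Dickman variable (Arratia et al., 2003). The Dickman limit of weighted sums of Bernoulli$(1/i)$ variables is known (Pinsky, 2018), and arXiv:2612.40366 uses it in a lower bound for a different online problem. Cichomski & Osękowski (2022) prove sharp Doob inequalities for unions of filtrations without independence. Their constants grow with the number of filtrations.

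**Bilateral trade.** For an indivisible good, Deng et al. (2022) gave the first constant approximation to the first-best gain-from-trade, and Liu et al. (2026) showed that the optimal constant is $1/2$. The rule in Section 4 is the textbook monopoly markup for constant-elasticity demand (Tirole, 1988). Our contribution there is its worst-case optimality among Bayesian mechanisms.

## 2. Offline Mechanisms and Interim Allocations

There are $n$ buyers with independent private types $v_i\ge0$ drawn from known distributions. Producing $D$ units costs $cD$, with $c>0$. Buyer $i$ receives $x_i\le D$, pays $t_i$, and has utility $v_ih(x_i)-t_i$. The *return function* $h$ is continuous, concave and strictly increasing, with $h(0)=0$ and $h(x)/x\to0$ as $x\to\infty$. The main case is $h(x)=x^\alpha$.

Define the convex, nondecreasing functions

$$
\Phi(s)=\max_{x\ge0}\{sh(x)-cx\}\quad(s\ge0),\qquad
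\Psi(z)=c\,h^{-1}(z)\quad(0\le z<\sup h).
$$

They satisfy

$$
sz\le\Phi(s)+\Psi(z),\quad\text{with equality if } s=\Psi'_+(z). \tag{1}
$$

**Incentive constraints.** The interim allocation and payment of an offline mechanism are

$$
y_i(v_i)=\mathbb E[h(x_i)\mid v_i],\qquad \bar t_i(v_i)=\mathbb E[t_i\mid v_i].
$$

We require Bayesian incentive compatibility and interim individual rationality (IR): for all types $v,\hat v$,

$$
vy_i(v)-\bar t_i(v)\ge\max\{0,\ vy_i(\hat v)-\bar t_i(\hat v)\}. \tag{2}
$$

Throughout, interim quantities are finite, and payments and costs are integrable.

**Seller's objective.** Profit is $\mathbb E[\sum_it_i-cD]$ and welfare is $\mathbb E[\sum_iv_ih(x_i)-cD]$. By IR, profit is at most welfare. OFFL is the supremum of profit subject to (2). We consider instances with $0<\mathrm{OFFL}<\infty$.

**Optimal structure.** For $h(x)=x^\alpha$ we have $\Phi(s)=\kappa s^p$, where $\kappa=(1-\alpha)(\alpha/c)^{p-1}$. Let $r_i$ be the positive part of buyer $i$'s ironed virtual value (Myerson, 1981). By Theorem 2.2 and Lemma B.1 of Li et al., the offline optimum produces $(\frac\alpha c\sum_ir_i)^p$ units and gives them to every buyer with $r_i>0$. Its profit is

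$$
\mathrm{OFFL}=\kappa\,\mathbb E\Big(\sum_ir_i\Big)^p. \tag{3}
$$

## 3. Online Data Production and the Optimal Profit Ratio

### 3.1. Model and Preliminaries

**Online setting.** In round $i$ the seller receives buyer $i$'s report, raises the stock to some $D_i\ge D_{i-1}$, and irrevocably chooses $x_i\le D_i$ and $t_i$. The total cost is $cD_n$. ONL is the supremum of profit over truthful, IR online mechanisms.

Our impossibility result allows mechanisms to randomize and to use the whole history. Our mechanism uses only the current report and stock, as Li et al. require.

**Rosenthal's inequality.** For independent $X_i\ge0$ and $p>1$,

$$
\mathbb E\Big(\sum_iX_i\Big)^p\le C_p\max\Big\{\sum_i\mathbb EX_i^p,\ \Big(\sum_i\mathbb EX_i\Big)^p\Big\}. \tag{4}
$$

Here $C_p=2$ for $p\le2$, and $C_p$ is the $p$-th moment of a Poisson$(1)$ variable for $p\ge2$ (Ibragimov & Sharakhmetov, 2001).

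**The constant.** With the Poisson points $U_k$ of the introduction, put

$$
TQ=\sum_{k\ge1}U_kQ(U_k).
$$

Let $\mathcal Q$ be the set of bounded, nonnegative, nondecreasing functions on $[0,1]$. Integrals without limits are over $[0,1]$. Define $K_h$ as the least $K$ such that

$$
\mathbb E\,\Phi(TQ)\le K\int\Phi(Q)\qquad\text{for all }Q\in\mathcal Q, \tag{5}
$$

with $K_h=\infty$ if there is none. Lemma A.1 shows that $K_h\ge1$. For $h(x)=x^\alpha$ this constant is $K_p$.

### 3.2. Suboptimality of the Two-Stage Mechanism

Let $h(x)=x^\alpha$ and $M=\sum_i\mathbb Er_i$. The two-stage mechanism of Li et al. first produces $(\frac\alpha c(1-\delta)M)^p$ units, for a parameter $\delta\in(0,1)$. It then raises the stock to $(\frac\alpha cr_i)^p$ whenever that amount is larger.

**Proposition 3.1.** *(a) The allocation*

$$
x_i^\alpha=\tfrac12(\alpha/c)^{p-1}\big(M^{p-1}+r_i^{p-1}\big)\mathbf 1\{r_i>0\},
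$$

*with Myerson payments, earns at least $\mathrm{OFFL}/(2C_p)$.*

*(b) For $p\ge2$ and any $\delta$, the worst-case ratio of the two-stage mechanism is at most $p/C_p$.*

Part (a) improves the known guarantee using no more information than the two-stage mechanism. Part (b), together with Theorem 3.5 below, shows that the two-stage mechanism falls short of the optimal ratio by a superpolynomial factor.

### 3.3. Optimal Approximation

**Scaled menu mechanism.** Take an offline mechanism satisfying (2) and a finite $K\ge K_h$.

1. **Before arrivals.** Compute its interim rules $y_i$ and $\bar t_i$, and set $D_0=0$.
2. **Upon arrival.** If buyer $i$ reports $\hat v_i$, allocate $x_i=h^{-1}(y_i(\hat v_i)/K)$, charge $\bar t_i(\hat v_i)/K$, and set $D_i=\max\{D_{i-1},x_i\}$.

**Theorem 3.2.** *The scaled menu mechanism is dominant-strategy truthful and ex-post IR. In every arrival order, each buyer's value and payment are exactly $1/K$ times their offline interim counterparts, and the expected cost is at most $1/K$ times the offline expected cost. In particular,*

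$$
\mathrm{ONL}\ge\mathrm{OFFL}/K_h .
$$

Only the claim about cost needs work. It follows from a maximal inequality.

**Lemma 3.3.** *Let $v_1,\dots,v_n$ be independent, and let $f$ be a random variable with values in $[0,\sup h)$ and $\mathbb E\Psi(f)<\infty$. For every finite $K\ge K_h$,*

$$
\mathbb E\,\Psi\Big(\frac1K\max_i\mathbb E[f\mid v_i]\Big)\le\frac1K\,\mathbb E\,\Psi(f).
$$

For $\alpha=1/2$, the lemma reads $\mathbb E\big[\max_i\mathbb E[f\mid v_i]^2\big]\le\frac e{e-1}\mathbb Ef^2$.

**Implementability.** For $h(x)=x^\alpha$, the offline optimum yields the menu

$$
x_i^\alpha=\frac{(\alpha/c)^{p-1}}{K_p}\,\mathbb E\Big[\Big(r_i+\sum_{j\ne i}r_j\Big)^{p-1}\Bigm|r_i\Big]\mathbf 1\{r_i>0\}.
$$

For integer $p$, this needs only the first $p-1$ moments of the other $r_j$. For $\alpha=1/2$, a buyer with $r_i>0$ receives $\big(\frac{1-1/e}{2c}(r_i+M-\mathbb Er_i)\big)^2$ units.

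**Online-offline profit gap.** Neither adaptivity nor knowledge of the arrival order improves the worst case.

**Theorem 3.4.** *For every $0<K<K_h$, there is an instance with bounded types having densities on which the optimal online welfare is less than $\mathrm{OFFL}/K$. Consequently, for every return function $h$,*

$$
\inf_{\text{instances}}\frac{\mathrm{ONL}}{\mathrm{OFFL}}=\frac1{K_h}.
$$

The two theorems also show that $1/K_h$ is the optimal ratio for welfare.

### 3.4. The Value of the Constant

Let $W=\sum_kU_k$, which has the Dickman distribution, and put $B_p=\mathbb E(1+W)^{p-1}$.

**Theorem 3.5.**

1. *$K_2=e/(e-1)$, and $K_p\le(e/(e-1))^{p-1}$ for $1<p\le2$.*
2. *For all $p>1$, we have $B_p/e\le K_p\le\min\{B_p,C_p\}$. Moreover, $K_h\le B_p$ whenever $h(tx)\le t^\alpha h(x)$ for all $t\ge1$ and $x\ge0$.*
3. *As $p\to\infty$,*
$$
K_p\sim\frac{B_p}e,\qquad \log\frac{C_p}{K_p}\sim\frac{p\log\log p}{\log p}.
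$$

Since $K_p\le C_p$, our guarantee is at least $p+1$ times that of Li et al. for every $\alpha$.

The constant is also a nonlinear eigenvalue. For positive continuous $Q$, define

$$
(AQ)(u)=\big(\mathbb E\,(TQ+uQ(u))^{p-1}\big)^{1/(p-1)}.
$$

**Proposition 3.6.** *For every positive continuous $Q\in\mathcal Q$,*

$$
\min_{[0,1]}(AQ/Q)^{p-1}\le K_p\le\max_{[0,1]}(AQ/Q)^{p-1}. \tag{6}
$$

*Along the iterates $Q=A^k1$, both bounds converge to $K_p$ geometrically. The normalized iterates converge to a solution of $AQ=K_p^{1/(p-1)}Q$.*

For example, take $p=3$ and $Q(u)=1/(2-u)$. The first two moments of $TQ$ are $m_1=\log2$ and $m_2=m_1^2+1-m_1$. Hence

$$
(AQ/Q)^2=m_2(2-u)^2+2m_1u(2-u)+u^2,
$$

which gives $3.06\le K_3\le3.18$.

## 4. Gain-from-Trade in Bilateral Data Trading

### 4.1. Model

One buyer has a private type $v>0$, and one seller has an independent private unit cost $c>0$. Trading $x$ units creates gain $vx^\alpha-cx$. The first-best quantity is $x^*=(\alpha v/c)^p$, and its expected gain is FB. A mechanism must be Bayesian incentive compatible, interim IR, and free of deficit in expectation.

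### 4.2. Optimal Approximation to First-Best

**Markup mechanism.** The buyer purchases her preferred quantity at the unit price $c/\alpha$. Thus $x=(\alpha^2v/c)^p$, and she pays $cx/\alpha$ to the seller. The mechanism uses no prior.

**Theorem 4.1.** *The markup mechanism is dominant-strategy truthful, ex-post IR and exactly budget balanced. For every $(v,c)$ it obtains the fraction*

$$
\gamma_\alpha=(1+\alpha)\alpha^{\alpha/(1-\alpha)}\ge2/e
$$

*of the first-best gain. No mechanism as in Section 4.1 guarantees a larger fraction of FB for all priors.*

## 5. Discussion and Future Work

**Limitations.** Our results assume independent types, known priors and a common return function. The optimal menus generally use more of the prior than the single number $M$. We have a closed form for $K_p$ only at $p=2$.

**Future directions.** The hard instances have many non-identical buyers in an unfavorable order. The optimal ratios for a fixed number of buyers, for identical buyers and for random arrivals are not determined here.

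# Appendix

## A. Missing Proofs in Section 3

We use the following standard facts about the Poisson points. The interval $(a,b]$ is empty with probability $a/b$, so $U_1$ is uniform on $(0,1)$. The sum $W$ has moments of all orders. Finally,

$$
\mathbb E\,TQ=\int Q,\qquad \operatorname{Var}(TQ)=\int uQ(u)^2\,du. \tag{7}
$$

### A.1. Proof of Proposition 3.1

(a) The allocation is a nondecreasing function of $r_i$ that vanishes at $r_i=0$. It is therefore truthful, with revenue $\sum_i\mathbb E[r_ix_i^\alpha]=(\alpha/c)^{p-1}S$, where $S=\frac12(M^p+\sum_i\mathbb Er_i^p)$. By convexity of $z^{1/\alpha}$,

$$
c\max_ix_i\le\alpha(\alpha/c)^{p-1}\cdot\tfrac12\big(M^p+\max_ir_i^p\big).
$$

The profit is thus at least $\kappa S$, and (3) and (4) finish the proof.

(b) Take the instance with $r_i\sim$ Bernoulli$(1/n)$ from Theorem 3.6 of Li et al. Here $M=1$, so the stock never exceeds $(\alpha/c)^p$. The revenue is at most $(\alpha/c)^{p-1}=p\kappa$, while $\mathrm{OFFL}\to\kappa C_p$ by (3). ∎

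### A.2. Proofs of Lemma 3.3 and Theorem 3.2

We begin with a comparison for a single random variable.

**Lemma A.1.** *If $R\in\mathcal Q$ and $F:[0,\infty)\to[0,\infty)$ is convex and nondecreasing, then $\int F(R)\le\mathbb EF(TR)$.*

*Proof.* Put $\Delta=TR-R(U_1)$, which has mean zero. The event $\{U_1\le a\}$ has probability $a$ and is independent of the points in $(0,a]$. Hence $\mathbb E[TR\,\mathbf 1\{U_1\le a\}]=a\int_0^aR$, and

$$
\mathbb E[\Delta\mathbf 1\{U_1>a\}]=(1-a)\int_0^aR\ \ge0\qquad(0\le a\le1).
$$

The function $F'_+\circ R$ is bounded, nonnegative and nondecreasing. It is therefore almost everywhere a nonnegative mixture of indicators $\mathbf 1\{u>a\}$, so $\mathbb E[F'_+(R(U_1))\Delta]\ge0$. Now take expectations in

$$
F(TR)\ge F(R(U_1))+F'_+(R(U_1))\Delta. \qquad ∎
$$

*Proof of Lemma 3.3.* The variable $f$ is integrable, because it is bounded or $\Psi$ grows at least linearly. Let $Z_i$ be a function of $v_i$ that takes finitely many values and satisfies $0\le Z_i\le\mathbb E[f\mid v_i]/K$. By monotone convergence, it suffices to prove $\mathbb E\Psi(\max_iZ_i)\le\mathbb E\Psi(f)/K$.

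**Ranking the outcomes.** List the pairs $(z,i)$ with $\Pr(Z_i=z)>0$ in increasing lexicographic order as $(z_1,i_1),\dots,(z_N,i_N)$. Let $J_i$ be the position of $(Z_i,i)$, and let $J=\max_iJ_i$. The $J_i$ are independent and distinct, and $\max_iZ_i=z_J$. Define

$$
G_i(j)=\Pr(J_i\le j),\qquad \pi_i(j)=\prod_{l\ne i}G_l(j),\qquad u_j=\prod_lG_l(j),\qquad s_j=\Psi'_+(z_j).
$$

Let $Q=s_j$ on $(u_{j-1},u_j]$, with $Q(0)=0$. Then $Q\in\mathcal Q$ and $\mathbb E\Phi(s_J)=\int\Phi(Q)$. Put

$$
X_i=\mathbb E[s_J\mathbf 1\{J=J_i\}\mid v_i]=\pi_i(J_i)s_{J_i}.
$$

The $X_i$ are independent. Both $\pi_i(j)$ and $s_j$ are nondecreasing in $j$. Hence the quantile function $R_i\in\mathcal Q$ of $X_i$ equals $\pi_i(j)s_j$ on $(G_i(j-1),G_i(j)]$. This interval is empty unless $i=i_j$.

**Merging the Poisson processes.** Let $T_1,\dots,T_n$ be copies of $T$ built from independent Poisson processes. We claim that $\sum_iT_iR_i$ has the law of $TQ$.

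Fix $j$, and put $i=i_j$ and $\pi=\pi_i(j)$. Only $G_i$ changes at $j$, so $u_{j-1}=\pi G_i(j-1)$ and $u_j=\pi G_i(j)$.

If $\pi>0$, the map $w\mapsto u=\pi w$ sends $(G_i(j-1),G_i(j)]$ onto $(u_{j-1},u_j]$. It preserves the measure $dw/w$ and satisfies $wR_i(w)=uQ(u)$. The contribution of the first interval to $T_iR_i$ thus has the same law as the contribution of the second to $TQ$. If $\pi=0$, both contributions vanish. On each side, the contributions for different $j$ are independent. This proves the claim.

Now replace each $X_i$ by $T_iR_i$, one at a time. Condition on the sum $y$ of the other terms and apply Lemma A.1 to $F=\Phi(y+\cdot)$. With (5), this gives

$$
\mathbb E\,\Phi\Big(\sum_iX_i\Big)\le\mathbb E\,\Phi(TQ)\le K\int\Phi(Q). \tag{8}
$$

**Duality.** By (1) and (8),

$$
\begin{aligned}
\mathbb E\Psi(z_J)+\int\Phi(Q)&=\mathbb E[z_Js_J]=\sum_i\mathbb E[Z_iX_i]
\le\frac1K\mathbb E\Big[f\sum_iX_i\Big]\\
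&\le\frac1K\Big(\mathbb E\Psi(f)+\mathbb E\Phi\Big(\sum_iX_i\Big)\Big)
\le\frac1K\mathbb E\Psi(f)+\int\Phi(Q).
\end{aligned}
$$

Cancel the finite term $\int\Phi(Q)$. ∎

*Proof of Theorem 3.2.* The allocation is well defined because $y_i<\sup h$ and $K\ge1$. A buyer of type $v$ who reports $\hat v$ has utility $(vy_i(\hat v)-\bar t_i(\hat v))/K$, whatever the others do. So (2) gives truthfulness and IR. Values and payments are scaled by construction.

Let $D$ be the offline production and put $f=h(D)$. Then $y_i(v_i)\le\mathbb E[f\mid v_i]$ and $\Psi(f)=cD$. Lemma 3.3 gives

$$
\mathbb E[cD_n]=\mathbb E\,\Psi\big(\max_iy_i(v_i)/K\big)\le\mathbb E[cD]/K.
$$

The profit is therefore at least $1/K$ times the offline profit. Take the supremum over offline mechanisms. ∎

### A.3. Proof of Theorem 3.4

Choose $Q\in\mathcal Q$ with $\mathbb E\Phi(TQ)>K\int\Phi(Q)$. For $i=1,\dots,n$, put

$$
a_i=\frac in\,Q\Big(\frac in\Big),\qquad v_i=a_iI_i+\eta\xi_i.
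$$

Here $I_i\sim$ Bernoulli$(1/i)$ and $\xi_i\sim$ Uniform$[0,1]$ are all independent. The number $\eta\in(0,n^{-2}]$ is smaller than every positive $a_i$.

**Online welfare.** Let $L$ be the last index with $I_L=1$, which exists since $I_1=1$. The event $I_{i+1}=\dots=I_n=0$ has probability $\prod_{j>i}(1-1/j)=i/n$. Hence $L$ is uniform on $\{1,\dots,n\}$. For an online mechanism, this event is independent of $(I_i,x_i)$, so

$$
\mathbb E[a_iI_ih(x_i)]=Q(i/n)\,\mathbb E[h(x_i)\mathbf 1\{L=i\}].
$$

Sum over $i$ and use $x_i\le D_n$. The welfare is at most

$$
\mathbb E\Big[\Big(Q\Big(\frac Ln\Big)+\frac1n\Big)h(D_n)-cD_n\Big]
\le\frac1n\sum_{i=1}^n\Phi\Big(Q\Big(\frac in\Big)+\frac1n\Big).
$$

The right side tends to $\int\Phi(Q)$ as $n\to\infty$.

**Offline profit.** Call buyer $i$ active if $a_i>0$ and her report is at least $a_i$. Let $s$ be the sum of $a_i$ over active buyers, and produce a maximizer $D$ of $sh(D)-cD$. Each active buyer receives $D$ and pays $a_ih(D)$. The others receive and pay nothing. This mechanism is truthful and IR, so

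$$
\mathrm{OFFL}\ge\mathbb E\Phi(S_n),\qquad S_n=\sum_ia_iI_i.
$$

Realize $I_i$ as the indicator that $((i-1)/n,i/n]$ contains a Poisson point. For fixed $m$ and all large $n$, the points $U_1,\dots,U_m$ lie in different intervals, and then $S_n\ge\sum_{k\le m}U_kQ(U_k)$. Hence $\liminf_nS_n\ge TQ$ almost surely. By Fatou's lemma,

$$
\liminf_n\mathbb E\Phi(S_n)\ge\mathbb E\Phi(TQ). \tag{9}
$$

Every sufficiently large $n$ now gives the required instance. Together with Theorem 3.2, this determines the infimum. ∎

### A.4. Preparations for Theorem 3.5 and Proposition 3.6

**Mecke's formula.** For measurable $F\ge0$ and bounded $G,Q\ge0$, the Mecke equations (Last & Penrose, 2017, Chapter 4) give

$$
\mathbb E[F(TQ)\,TG]=\int G(u)\,\mathbb EF(TQ+uQ(u))\,du, \tag{10}
$$

$$
\mathbb E\Big[F(W)\sum_{k\ne l}U_kU_lG(U_k)G(U_l)\Big]=\iint G(a)G(b)\,\mathbb EF(W+a+b)\,da\,db. \tag{11}
$$

They extend to signed $G$ when the terms are integrable.

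**Proof of (6).** By (10), $\mathbb E(TQ)^p=\int Q\,(AQ)^{p-1}$, which gives the lower bound. The upper bound is Schur's test. For $R\in\mathcal Q$, Hölder's inequality gives $(TR)^p\le(TQ)^{p-1}\,T(R^pQ^{1-p})$. By (10), it follows that $\mathbb E(TR)^p\le\int R^p(AQ/Q)^{p-1}$.

**The Dickman distribution.** The density of $W$ is proportional to the Dickman function $\rho$ (Arratia et al., 2003). This function is positive and continuous, equals $1$ on $[0,1]$, and for $t>1$ satisfies $t\rho'(t)=-\rho(t-1)$ and $t\rho(t)=\int_{t-1}^t\rho$. By de Bruijn (1951),

$$
\log\rho(t)=-t(\log t+\log\log t-1+o(1)). \tag{12}
$$

The function $\rho$ is also log-concave (Hildebrand, 1986), and we include a short proof. The function $\sigma=-\rho'/\rho$ vanishes on $(0,1)$ and is positive and continuous on $(1,\infty)$. For $t>1$ we have $1/\sigma(t)=\int\rho(t-1+s)/\rho(t-1)\,ds$. So for $t\ne2$,

$$
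(1/\sigma)'(t)=\int\frac{\rho(t-1+s)}{\rho(t-1)}\big(\sigma(t-1)-\sigma(t-1+s)\big)\,ds.
$$

This is negative on $(1,2)$. If $\sigma$ is strictly increasing on $(1,b]$ with $b\ge2$, the expression has a negative limit as $t\downarrow b$, so the increase continues past $b$. Thus $\sigma$ increases on all of $(1,\infty)$.

Write $H_m(u)=\mathbb E(W+u)^m$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Applied to $(t+u)^m\rho(t)$, this shows that $H_m$ is log-concave on $[0,\infty)$ for every $m>0$.

### A.5. Proof of Theorem 3.5

**Part 1.** Let $K=e/(e-1)$, so that $\int(K-u)^{-1}du=1$. By (7) and Cauchy–Schwarz, every square-integrable $Q$ satisfies

$$
\mathbb E(TQ)^2=\Big(\int Q\Big)^2+\int uQ^2\le\int(K-u)Q^2+\int uQ^2=K\int Q^2.
$$

Equality holds for $Q(u)=1/(K-u)$, which lies in $\mathcal Q$. Hence $K_2=K$.

The positive linear operator $T$ therefore has norm $1$ on $L^1$ and norm $K^{1/2}$ on $L^2$. By the Riesz–Thorin theorem, its norm on $L^p$ is at most $K^{(p-1)/p}$ for $1<p<2$.

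**Part 2, upper bounds.** Apply (4) to the sum $S_n$ of Section A.3, for any $Q\in\mathcal Q$. Both terms in the maximum are at most $\frac1n\sum_iQ(i/n)^p$. So (9) gives $K_p\le C_p$.

Next suppose $h(tx)\le t^\alpha h(x)$ for $t\ge1$. Substituting $x=t^px'$ in the definition of $\Phi$ gives $\Phi(ts)\le t^p\Phi(s)$ for $t\ge1$. Convexity gives $\Phi(ts)\le t\Phi(s)$ for $t\le1$. The ratio $TQ/W$ is an average of the values $Q(U_k)$ with weights $U_k/W$. By Jensen's inequality,

$$
\Phi(TQ)\le\max\{1,W\}^{p-1}\,T(\Phi\circ Q).
$$

By (10), the expectation of the right side is at most $B_p\int\Phi(Q)$.

**Part 2, lower bound.** Put $d=\mathbb EW^p$. By (10), $g=H_{p-1}/d$ is a probability density on $[0,1]$. It is positive, increasing and log-concave, with $g(1)=B_p/d$. Take $Q=g^{1/p}$.

The arithmetic-geometric mean inequality gives $(TQ)^p\ge W^p\exp(T(\log g)/W)$. Apply Jensen's inequality under the probability measure with density $W^p/d$, and then (10):

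$$
K_p\ge d\exp\big(\mathbb E[W^{p-1}T(\log g)]/d\big)=d\exp\Big(\int g\log g\Big).
$$

We finish with the usual entropy bound for log-concave densities (see Bobkov & Madiman, 2011). Concavity gives $\log g(1)\le\log g(u)+(1-u)g'(u)/g(u)$. Integrating against $g$ yields

$$
\log g(1)\le\int g\log g+1-g(0).
$$

Hence $K_p\ge dg(1)/e=B_p/e$.

**Part 3, moment estimates.** Substitute $t=\theta m/\log m$. By (12),

$$
t^m\rho(t)=(m/\log m)^m\exp\big(m(\log\theta-\theta+o(1))\big),
$$

uniformly for $\theta$ in compact subsets of $(0,\infty)$. Small $\theta$ contribute negligibly to $\mathbb EW^m$ because $\rho\le1$. Large $\theta$ do so because $\rho(t)\le e^{-m\theta/2}$ there.

The function $\log\theta-\theta$ has its unique maximum at $1$. Hence $\|W\|_m\sim m/(e\log m)$, and all but a vanishing fraction of $\mathbb EW^m$ comes from $t\sim m/\log m$. The same holds for the Poisson$(1)$ weights $e^{-1}/k!$. On this range, (12) and Stirling's formula show that the logarithms of the two weights differ by $(1+o(1))t\log\log t$. Therefore

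$$
\log(C_p/\mathbb EW^p)\sim p\log\log p/\log p. \tag{13}
$$

By Minkowski's inequality, $\log H_m(u)=m(\log m-\log\log m-1+o(1))$ uniformly for $u\in[0,3]$. This function is convex in $m$. So $\log H_m-\log H_{m-1}$ lies between the secant slopes over $[(1-\varepsilon)m,m]$ and $[m,(1+\varepsilon)m]$. Both slopes equal $\log m-\log\log m+O(\varepsilon)+o(1)$. Thus, uniformly on $[0,3]$,

$$
(\log H_m)'=mH_{m-1}/H_m\sim\log m. \tag{14}
$$

Since $\mathbb EW^p=\int H_{p-1}$, it follows that $B_p/\mathbb EW^p\sim\log p$. With (13) and Part 2, this proves the assertion about $C_p/K_p$.

**Part 3, the factor $1/e$.** Let $m=p-1$ and fix $\Lambda>0$. We apply (6) to

$$
Q=1-\varphi/m,\qquad \varphi(u)=\min\{(1-u)\log m,\ \Lambda\}.
$$

For $u\in[0,1]$, let $Z=T\varphi/(W+u)$, and let $\mathbb E_u$ denote expectation under the density $(W+u)^m/H_m(u)$. All estimates below are uniform in $u$. Since $TQ+uQ(u)\le(W+u)(1-Z/m)$,

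$$
\Big(\frac{AQ(u)}{Q(u)}\Big)^m\le(1+o(1))\,e^{\varphi(u)}H_m(u)\,\mathbb E_ue^{-Z}\le(1+o(1))\,B_p\,\mathbb E_ue^{-Z}. \tag{15}
$$

The second step uses (14). By (10), (11) and $\sum_kU_k^2\le W$,

$$
\mathbb E_uZ=\int\varphi(a)\frac{H_{m-1}(u+a)}{H_m(u)}\,da,
$$

$$
\mathbb E_uZ^2\le\Lambda^2\frac{H_{m-1}(u)}{H_m(u)}+\iint\varphi(a)\varphi(b)\frac{H_{m-2}(u+a+b)}{H_m(u)}\,da\,db.
$$

The term containing $\Lambda^2$ tends to $0$ by (14). The first kernel has total mass $\mathbb E_u[W/(W+u)]=1-uH_{m-1}(u)/H_m(u)\to1$. The second has total mass at most $1$, by (11).

In the variables $\xi=(1-a)\log m$ and $\xi'=(1-b)\log m$, (14) shows that the kernels are proportional to $e^{-(1+o(1))\xi}$ and $e^{-(1+o(1))(\xi+\xi')}$. Dominated convergence gives

$$
\mathbb E_uZ\to1-e^{-\Lambda},\qquad \mathbb E_uZ^2\le(1-e^{-\Lambda})^2+o(1).
$$

The variance of $Z$ therefore vanishes, and $\mathbb E_ue^{-Z}\to\exp(-1+e^{-\Lambda})$. By (6) and (15), $\limsup K_p/B_p\le\exp(-1+e^{-\Lambda})$. Let $\Lambda\to\infty$ and combine with Part 2. ∎

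### A.6. Proof of Proposition 3.6

Inequality (6) was proved in Section A.4. The iteration is the nonlinear power method of Boyd (1974), and we prove its convergence directly. The map $A$ is homogeneous of degree one and preserves positivity, continuity and monotonicity. Put

$$
Q_0=1,\qquad \lambda_k=\|AQ_k\|_p,\qquad Q_{k+1}=AQ_k/\lambda_k,\qquad N_k=\mathbb E(TQ_k)^p.
$$

**Uniform bounds.** Hölder's inequality and (10) give

$$
N_k=\int Q_k(AQ_k)^{p-1}\le\lambda_k^{p-1}=\mathbb E[(TQ_k)^{p-1}TQ_{k+1}]\le N_k^{1-1/p}N_{k+1}^{1/p}.
$$

So $N_k$ is nondecreasing, and $1<\mathbb EW^p\le\lambda_k^{p-1}\le K_p$. Also $Q_{k+1}(1)\le(K_p^{1/p}+Q_k(1))/\lambda_k$. Hence all $Q_k$ are bounded above by some $b$. Chebyshev's integral inequality gives

$$
AQ_k(0)^{p-1}\ge\mathbb E(U_1Q_k(U_1))^{p-1}\ge\frac1p\int Q_k^{p-1}\ge\frac1{pb}.
$$

Thus all $Q_k$ take values in a fixed interval $[a,b]$ with $a>0$.

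**Contraction.** Let $Q$ be continuous with values in $[a,b]$, let $\zeta$ be continuous, and put $Y=TQ+uQ(u)$. Then

$$
\frac d{d\varepsilon}\Big|_{\varepsilon=0}\log A(Qe^{\varepsilon\zeta})(u)
=\frac{\mathbb E\big[Y^{p-2}\big(T(\zeta Q)+u\zeta(u)Q(u)\big)\big]}{\mathbb EY^{p-1}}.
$$

The right side integrates $\zeta$ against a probability measure. By (10), this measure dominates the one with density

$$
w\mapsto Q(w)\,\mathbb E(Y+wQ(w))^{p-2}/\mathbb EY^{p-1}.
$$

For $w\in[1/2,1]$ we have $a/2\le Y+wQ(w)\le b(W+2)$. The density is therefore at least $2\delta$ on $[1/2,1]$, for some $\delta=\delta(a,b,p)>0$.

Write $\operatorname{osc}=\max-\min$. The measures for different $u$ share a common part of mass $\delta$, so the derivative has oscillation at most $(1-\delta)\operatorname{osc}\zeta$. Integrating along $Q_{k-1}^{1-\theta}Q_k^\theta$ for $0\le\theta\le1$ gives

$$
\operatorname{osc}\log(Q_{k+1}/Q_k)\le(1-\delta)\operatorname{osc}\log(Q_k/Q_{k-1}).
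$$

The ratio of the two bounds in (6) thus tends to $1$ geometrically. Since $\|Q_{k+1}\|_p=\|Q_k\|_p$, the function $\log(Q_{k+1}/Q_k)$ has a zero, so its supremum norm also decays geometrically. Hence $Q_k$ converges uniformly to an eigenfunction of $A$, and (6) identifies the eigenvalue. ∎

## B. Missing Proofs in Section 4

### B.1. Proof of Theorem 4.1

**Incentives.** A truthful buyer receives her optimal quantity at a unit price that she cannot affect. A seller with cost $c$ who reports $\hat c$ has utility proportional to $(\hat c/\alpha-c)\hat c^{-p}$. Since $p\alpha=p-1$, this is maximized at $\hat c=c$. Both truthful utilities are nonnegative, and the only transfer goes from the buyer to the seller.

**Guarantee.** We have $x=\alpha^px^*$ and $cx^*=\alpha v(x^*)^\alpha$. The ratio of gains is therefore

$$
\frac{\alpha^{p-1}-\alpha^{p+1}}{1-\alpha}=\gamma_\alpha.
$$

Expanding in powers of $1-\alpha$ gives

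$$
\frac d{d\alpha}\log\gamma_\alpha=\sum_{k\ge0}\Big(\frac1{2^{k+1}}-\frac1{k+2}\Big)(1-\alpha)^k\le0.
$$

Since $\gamma_\alpha\to2/e$ as $\alpha\to1$, we obtain $\gamma_\alpha\ge2/e$.

**Tightness.** Take $a>p$ and $b>p-1$. Let $\Pr(v>t)=t^{-a}$ for $t\ge1$, and $\Pr(c\le t)=t^b$ for $0<t\le1$. The first-best gain is proportional to $v^pc^{1-p}$, so $0<\mathrm{FB}<\infty$.

The buyer's virtual value is $(1-1/a)v$, and the seller's virtual cost is $(1+1/b)c$. By Myerson's payment identity and IR, the buyer pays at most $(1-1/a)\mathbb E[vx^\alpha]$ in expectation, and the seller receives at least $(1+1/b)\mathbb E[cx]$. Budget balance makes the first quantity at least the second. Adding their difference to the gain gives

$$
\mathbb E[vx^\alpha-cx]\le\mathbb E\big[(2-\tfrac1a)vx^\alpha-(2+\tfrac1b)cx\big]\le(2-\tfrac1a)^p(2+\tfrac1b)^{1-p}\,\mathrm{FB}.
$$

As $a\downarrow p$ and $b\downarrow p-1$, the coefficient tends to $(1+\alpha)^p(1+1/\alpha)^{1-p}=\gamma_\alpha$. ∎
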